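# Minimax Physical Resolution for Overcomplete Coherent Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a dictionary is learned from $N$ calibration signals, the atoms that explain a new signal can be located only approximately. For a simplex-shaped block of $q$ atoms in $\mathbb R^q$ at separation scale $s$, Peng showed that the optimal confidence set has diameter of order $s\wedge(\sqrt N s^2)^{-1}$. For larger blocks, the available rates are worst-case rates whose exponent grows linearly with the number of atoms.

We determine the minimax resolution near almost every block of $m\ge q\ge3$ atoms. With $r$ active atoms and $T$ deployment measurements, enough to resolve the support, it is
$$
\min\left\{s,\ \frac1{\sqrt N s^{k-1}},\ \frac1{\sqrt N s^{\ell-1}}+\frac1{\sqrt T}\right\}.
$$
The integers $k$ and $\ell$ are explicit in $(q,m,r)$ and grow like $m^{1/(q-1)}$. We also analyze a confidence set that is given no scale, block, or shape.

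The exponents come from an equal-weight analogue of the Alexander–Hirschowitz theorem, which we prove has no exceptional cases in degree three or more.

**Index Terms:** dictionary learning, physical-support inference, coherent atoms, minimax confidence sets, polynomial interpolation.

## 1. Introduction

In sparse inference with a learned dictionary, calibration signals $Y_i\approx Dc_i$ are used to estimate $D$, and a deployment signal is then explained by a few of its columns. These columns stand for physical objects, such as source directions or materials. If several columns are nearly parallel, calibration may leave their positions too uncertain to justify that interpretation.

Peng [1] measured this effect by the minimax diameter of a confidence set for the active directions. For a simplex-shaped block of $q\ge4$ atoms in $\mathbb R^q$ with supplied scale $s$, and with the deployment support resolved, the main theorem of [1] gives the rate
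$$
s\wedge\frac1{\sqrt N s^2}. \tag{1}
$$
Its proof uses the fact that a simplex is determined by its first three moments. An overcomplete block can have more coordinates than there are such moments.

We find the law for $m\ge q$ atoms, of which $r$ are active. Put $n=q-1$, and let $\Lambda_j=\binom{n+j}{j}-1$ count the nonconstant monomials of degree at most $j$ in $n$ variables. Define the *calibration order* and the *joint order* by
$$
k=\min\{j:\Lambda_j\ge mn\},\qquad \ell=\min\{j:\Lambda_j+q-r\ge mn\}. \tag{2}
$$
Near almost every block shape, the optimal resolution has order
$$
\delta(N,T,s)=\min\left\{s,\ \frac1{\sqrt N s^{k-1}},\ \frac1{\sqrt N s^{\ell-1}}+\frac1{\sqrt T}\right\}. \tag{3}
$$

A count explains the formula. The block has $mn$ coordinates, calibration sees its degree-$j$ moments with strength $s^j$, and the deployment mean adds $q-r$ equations once the coefficients are eliminated. The difficulty is to prove that these equations are independent.

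The paper has three contributions.

1. We prove matching upper and lower bounds of order (3). The law (1) is the case $m=q\ge4$.
2. We prove that the moments of a general equal-weight configuration have maximal rank in every degree $j\ge3$, and determine the configuration whenever $\Lambda_j>mn$.
3. We show that one confidence set, valid over all dictionaries, is optimal at almost every individual shape. This holds for every $N$, apart from a window of sample sizes when $\Lambda_\ell\le mn$.

Three lines of earlier work are relevant.

- **Coherent dictionaries.** The model, the retain-and-project construction, and the two-point diameter argument come from [1]. Peng [2] later allowed arbitrary dictionaries, gains, and noise covariance. For $M$ atoms with separation $\Delta$, that paper obtains the adaptive worst-case rate $\min\{N^{-1/(2M)},N^{-1/2}\Delta^{1-M}\}$ from calibration alone, with a lower bound built from planar dictionaries. We show that typical blocks are much easier. Resolving 18 coherent atoms in $\mathbb R^4$, with one separated atom, takes $N\asymp s^{-10}$, whereas the bound of [2] asks for $s^{-38}$. Xiao et al. [3] study equally spaced planar columns.
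- **Moments and orbit recovery.** The link between moment order and sample size is familiar from mixtures [4] and group actions [5]. Edidin and Katz [6] gave numerical evidence that power sums of degree at most three determine a general point cloud up to finitely many choices in sufficiently large dimension. They noted the necessary condition $\Lambda_3\ge mn$. Theorem 3.1 shows that it is sufficient.
- **Interpolation.** The Alexander–Hirschowitz theorem [7, 8] concerns points with free weights, whereas our weights are equal. We use it in degrees four and above. Our proof adapts its differential Horace method, restriction to subspaces and partial double points [8, 9], scale degenerations [10], and a stationarity argument as in [11]. The uniqueness proof combines the contact method of [12] with monodromy [13].

## 2. Model and Physical-Support Correspondence

### 2.1 Calibration and deployment

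Fix $m\ge q\ge3$ and $2\le r\le q-1$. The dictionary $D=(d_1,\dots,d_m,a)$ has unit columns in $\mathbb R^q$, and we also write $d_{m+1}=a$. As in [1], we observe independent signals
$$
Y_i=Dc_i+\mathcal N(0,\nu I_q)\quad(i\le N),\qquad Z_t\sim\mathcal N(\mu,\sigma^2I_q)\quad(t\le T).
$$
The entries of the latent vectors $c_i$ are independent products of a Bernoulli$(p)$ variable and a standard Gaussian. The unknown $p$ lies in a fixed compact subinterval of $(0,1/2)$. The unknown $\nu,\sigma$ lie in fixed compact subintervals of $(0,\infty)$.

The mean $\mu$ combines a few atoms, and the target $\vartheta$ is the set of lines they span. Lines are compared by $d_{\rm pr}([d],[d'])=\sqrt{1-(d^\top d')^2}$, and targets by the induced Hausdorff distance $d_H$. All diameters refer to $d_H$.

### 2.2 Block shapes and shells

Write $\mathbb R^q=\mathbb R\times\mathbb R^n$, $u=(1,0)$, and $d(z)=(1,z)/\sqrt{1+\|z\|^2}$. A *shape* is a pair $\omega=(V,x)$ with $V=(v_1,\dots,v_m)\in(\mathbb R^n)^m$ and $x\in(0,\infty)^r$. At scale $s$ it defines
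$$
d_i=d(sv_i),\qquad \mu=\sum_{i\le r}x_i(1,sv_i),\qquad \vartheta=\{[d_1],\dots,[d_r]\}. \tag{4}
$$
Listing the active atoms first is only a convention, since other supports arise by permuting $V$.

The separated atom $a$ ranges over a nonempty compact set, which may depend on $s$, on which $d_{\rm pr}([a],[u])\ge\theta_0>0$. The competing explanation is $\mu=\gamma a$ and $\vartheta=\{[a]\}$, with $\gamma$ in a fixed compact subinterval of $(0,\infty)$.

A *shell* is a compact set $\Omega$ of shapes with nonempty interior. Let $\mathfrak P(\Omega,s)$ contain all parameters $\xi$ with shape in $\Omega$, under either explanation. Define
$$
M_j(V)=\Big(\sum_{i\le m}v_i^\beta\Big)_{1\le|\beta|\le j},\qquad B(\omega)=\sum_{i\le r}x_i(1,v_i),\qquad \Phi_j=(M_j,B).
$$
These maps are invariant under the group $G=\mathfrak S_r\times\mathfrak S_{m-r}$, which relabels the active pairs $(v_i,x_i)$ and the inactive points.

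### 2.3 The confidence correspondence

Let $\Psi(Y)$ list the monomials of degree at most $2L$ in $Y$, and put $\psi(\xi)=\mathbb E_\xi\Psi(Y)$.

**Lemma 2.1 (Moment control).** There is $L$, depending only on $m$ and the range of $p$, such that $\psi$ determines the multiset of atom lines. Moreover, for every smooth $\phi$ on $\mathbb{RP}^{q-1}$ and any two dictionaries of $m+1$ unit atoms,
$$
\Big|\sum_{i\le m+1}\phi([d_i])-\sum_{i\le m+1}\phi([d_i'])\Big|\le C_\phi\|\psi(\xi)-\psi(\xi')\|.
$$

Fix $\alpha\in(0,1/2)$. Let $\widehat\psi$ and $\bar Z$ be the sample means of $\Psi(Y_i)$ and $Z_t$, and set
$$
\epsilon_N^2=\frac{2\sup\mathbb E\|\Psi(Y)\|^2}{\alpha N},\qquad \tau_T^2=\frac{2q\sup\sigma^2}{\alpha T}.
$$
For a compact parameter class $\mathfrak P$, report
$$
\widehat C(\mathfrak P)=\{\vartheta(\xi):\xi\in\mathfrak P,\ \|\psi(\xi)-\widehat\psi\|\le\epsilon_N,\ \|\mu(\xi)-\bar Z\|\le\tau_T\},
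$$
or a fixed singleton if no parameter is retained. The retention relation is closed, so the diameter and coverage events are measurable. By Chebyshev's inequality, $\widehat C(\mathfrak P)$ is *honest* over $\mathfrak P$: it contains the true target with probability at least $1-\alpha$ at every parameter.

## 3. Block Size, Information, and Minimax Physical Resolution

We first find which moments determine a block and how visible they are. We then derive the minimax law, and finally remove the supplied geometry. Proofs are in the supplement.

### 3.1 Calibration information in low-order moments

Throughout, *general* means outside a proper Zariski-closed set.

**Theorem 3.1 (Equal-weight interpolation).** Let $n\ge2$, $j\ge3$ and $m\ge1$. For general $V\in(\mathbb C^n)^m$, the differential of $M_j$ has rank $\min\{mn,\Lambda_j\}$. If $mn<\Lambda_j$, then every $V'$ with $M_j(V')=M_j(V)$ is a permutation of $V$.

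In degree two the rank statement fails, because a simplex can be rotated without changing its first two moments. The theorem says that no such defect occurs in higher degree.

**Lemma 3.2 (Cost of matched moments).** Let $f_{sV}$ be the calibration density, with $p,\nu,a$ held fixed. Fix $j\ge2$. If $V,V'$ lie in a fixed bounded set and $M_{j-1}(V)=M_{j-1}(V')$, then for $s\le1$,
$$
\big\|\sqrt{f_{sV}}-\sqrt{f_{sV'}}\big\|_2\le Cs^j\|V-V'\|.
$$

### 3.2 Lower bound and optimal resolution

Put $k_+=\min\{j:\Lambda_j>mn\}$. Since $mn\ge n(n+1)$ and $\Lambda_{j+1}-\Lambda_j\ge n>q-r$, we have
$$
k\ge3,\qquad 2\le\ell\le k\le k_+\le\ell+1.
$$

Call a shell *regular* if $M_k$ and $\Phi_\ell$ have injective differentials at all its points, and $\Phi_\ell$ separates its $G$-orbits. The next result shows that regularity is typical.

**Proposition 3.3 (Regular shells).**

(i) For almost every shape $\omega_0$ and every sufficiently small closed ball $\mathcal B$ around it, the shell $\{(\pi V,x):(V,x)\in\mathcal B,\ \pi\in\mathfrak S_m\}$ is regular. This shell allows every support of size $r$.

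(ii) If $\ell=k_+$ and $\min\{2r,m\}\le q$, there is an open set $\mathcal V$ of full measure such that every shell in $\mathcal V\times(0,\infty)^r$ is regular. For $m=q\ge4$, one may take $\mathcal V$ to be all affinely independent configurations.

Define the minimax expected diameter by
$$
\mathcal R_{N,T}(\Omega,s)=\inf_{\widehat C}\ \sup_{\xi\in\mathfrak P(\Omega,s)}\mathbb E_\xi\operatorname{diam}\widehat C,
$$
where the infimum is over correspondences honest on $\mathfrak P(\Omega,s)$.

**Theorem 3.4 (Minimax physical resolution).** For every shell $\Omega$, there are $c,C,s_0>0$ such that the following hold for all $s\le s_0$ and $N,T\ge1$.

(i) $\mathcal R_{N,T}(\Omega,s)\ge c\,\delta(N,T,s)$.

(ii) If $\Omega$ is regular and $Ts^2\ge C$, then $\widehat C(\mathfrak P(\Omega,s))$ has diameter at most $C\delta(N,T,s)$ for every sample. Hence
$$
\mathcal R_{N,T}(\Omega,s)\asymp\delta(N,T,s).
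$$

The condition $Ts^2\ge C$ is the support-resolution condition of [1].

**Corollary 3.5 (Range of the cubic law).** If $q\ge4$ and $q\le m\le(q^2+4q+6)/6$, then $k=\ell=3$, and the rate in Theorem 3.4 is (1).

Indeed, these assumptions give $\Lambda_2+n-1<mn\le\Lambda_3$. The chart of [1] changes $(V,x)$ by $O(s^2)$ relative to (4). For small $s$, the class of [1] therefore lies between the classes of two fixed shells of affinely independent configurations. Proposition 3.3(ii) and Theorem 3.4 recover its minimax rate.

### 3.3 When deployment replication changes the exponent

If $\ell=k$, further deployment measurements do not improve the rate. They do improve it when
$$
0<mn-\Lambda_{k-1}\le q-r,
$$
which is the case $\ell=k-1$. For example, if $Ns^{2k}\ge1$, the resolution stays at $N^{-1/2}s^{1-k}$ until $T\asymp Ns^{2k-2}$. It then falls as $T^{-1/2}$ and levels off at $N^{-1/2}s^{2-k}$.

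Replication thus gains a full factor of $s$ with every block coordinate unknown. In [1], a gain from replication was obtained on a restricted one-dimensional orientation orbit.

### 3.4 Resolution without supplied geometry

Fix $0<\beta_-<\beta_+$. Let $\mathfrak P_{\rm all}$ allow any $m+1$ unit atoms and any mean formed from between one and $r$ of them, with coefficient magnitudes in $[\beta_-,\beta_+]$. The set $\widehat C(\mathfrak P_{\rm all})$ uses no knowledge of $s$, $u$, or the shape. Put
$$
\delta_*=\begin{cases}N^{-1/4},&Ns^4<1,\\ \delta(N,T,s),&Ns^4\ge1.\end{cases}
$$

**Theorem 3.6 (Optimality at individual shapes).** For almost every $\omega$ with $x\in(\beta_-,\beta_+)^r$, and every $\eta>0$, there are $c,C,s_0>0$ with the following property. Let $\xi$ be any parameter of the form (4) with shape $\omega$, where $s\le s_0$ and $Ts^2\ge C$.

(i) Every $\widehat C$ honest over $\mathfrak P_{\rm all}$ satisfies $\mathbb P_\xi\{\operatorname{diam}\widehat C\ge c\delta_*\}\ge1-2\alpha-\eta$.

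(ii) If $\ell=k_+$, then for every $N$,
$$
\mathbb P_\xi\{\operatorname{diam}\widehat C(\mathfrak P_{\rm all})\le C\delta_*\}\ge1-\eta.
$$
If $\ell<k_+$, the same bound holds for $N\notin[s^{-2\ell},Cs^{-2\ell-2}]$.

For fixed $q,r$, the case $\ell<k_+$ occurs for at most one block size per value of $\ell$.

### 3.5 Summary of the regimes

For $q=4$ and $r=2$, Theorem 3.4 gives the following rates. Only $m=4$ is covered by [1].

| $m$ | $(\ell,k)$ | Minimax resolution |
|---|---|---|
| 4–6 | $(3,3)$ | $s\wedge N^{-1/2}s^{-2}$ |
| 7 | $(3,4)$ | $s\wedge N^{-1/2}s^{-3}\wedge(N^{-1/2}s^{-2}+T^{-1/2})$ |
| 8–11 | $(4,4)$ | $s\wedge N^{-1/2}s^{-3}$ |
| 12 | $(4,5)$ | $s\wedge N^{-1/2}s^{-4}\wedge(N^{-1/2}s^{-3}+T^{-1/2})$ |
| 13–18 | $(5,5)$ | $s\wedge N^{-1/2}s^{-4}$ |

## 4. Conclusion

The information scale $Ns^6$ is the first in a sequence $Ns^{2k}$, and for almost every overcomplete block a count of moments gives the exact order $k$. The same count decides when deployment data improve the exponent.

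The constants depend on the fixed dimensions and on the shell or shape. Special configurations, such as the planar ones of [2], can be harder. Efficient computation and the remaining window in Theorem 3.6(ii) are not settled here.

# Supplementary Material

## S1. Proofs and Technical Details

Section S1.1 relates the calibration law to block moments. Sections S1.2–S1.5 prove Theorem 3.1; they work over $\mathbb C$ and use their own local notation. Sections S1.6–S1.8 derive the statistical results.

### S1.1 The calibration law

We use two classical facts.

- The permutation-invariant polynomials of $M$ real vectors are generated by their power sums of total degree at most $M$ [14]. In particular, these power sums separate orbits.
- A smooth function invariant under an orthogonal action of a compact group is a smooth function of generators of the invariant polynomials [15].

*Proof of Lemma 2.1.* Put $\Delta=\|\psi(\xi)-\psi(\xi')\|$ and $\Sigma_{2l}=\sum_i d_i^{\otimes2l}$. For $l\ge2$, the cumulant tensor of $Y$ of order $2l$ is $\kappa_{2l}(p)\Sigma_{2l}$. Here the polynomial $\kappa_{2l}(p)$ is the cumulant of one coefficient. Cumulants are polynomials in the moments, so those of order at most $2L$ differ by $O(\Delta)$. The full contraction of the fourth cumulant is $3(m+1)p(1-p)$, which gives $|p-p'|\le C\Delta$.

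Individual cumulants may vanish, as noted in [2]. However, $\log(1-p+pe^{-t^2/2})$ is analytic, bounded, and nonconstant on $\mathbb R$, so it is not a polynomial. By compactness of the range of $p$, there are $L,c>0$ with
$$
\max_{m+1\le l\le L}|\kappa_{2l}(p)|\ge c\quad\text{for all }p.
$$
For a maximizing $l$ we get $\|\Sigma_{2l}-\Sigma'_{2l}\|\le C\Delta$. The atoms have unit norm, so contraction gives the same bound for $\Sigma_2,\dots,\Sigma_{2m+2}$.

The entries of these tensors are the power sums of degree at most $m+1$ of the matrices $d_id_i^\top$. They therefore determine the multiset of lines. Extend $\phi$ smoothly from the rank-one projectors to all symmetric matrices. Then $\sum_i\phi(d_id_i^\top)$ is a smooth function of these power sums, and it is Lipschitz on their compact range. ∎

*Proof of Lemma 3.2.* For $Z=(z_1,\dots,z_m)$ in a bounded set, $f_Z$ is a finite mixture of centered Gaussians. Their covariances are smooth in $Z$ and have spectra in a fixed compact subset of $(0,\infty)$. Thus $|\partial_Z^\beta f_Z(y)|\le C(1+\|y\|)^{2|\beta|}f_Z(y)$. The chain rule gives
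$$
|\partial_Z^\beta\sqrt{f_Z(y)}|\le Ce^{-c\|y\|^2}\qquad(|\beta|\le j).
$$

The degree-$(j-1)$ Taylor polynomial of $\sqrt{f_Z(y)}$ at $Z=0$ is permutation invariant, so it is a polynomial in $M_{j-1}(Z)$. It takes the same value at $sV$ and $sV'$. On the segment between them, the gradient of the remainder is at most $Cs^{j-1}e^{-c\|y\|^2}$. Integrate along the segment and take the $L^2$ norm. ∎

### S1.2 Interpolation preliminaries

Let $S^i$ be the forms of degree $i$ in $w_1,\dots,w_n$. Put $\mathcal P_j=S^1\oplus\dots\oplus S^j$, and write $f_i$ for the degree-$i$ part of $f$. For a space $F$ of polynomials and a subspace $A\subset\mathbb C^n$, define
$$
F(V)=\{f\in F:\nabla f(v)=0\text{ for all }v\in V\},\qquad F[v,A]=\{f\in F:\partial_hf(v)=0\text{ for all }h\in A\}.
$$
The annihilator of the image of $dM_j(V)$ is $\mathcal P_j(V)$.

Say that $F$ has *maximal rank* if $l$ general points give $\dim F(V)=(\dim F-ln)_+$ for every $l$. It suffices to check $l=m_-$ and $l=m_-+1$, where $m_-=\lceil\dim F/n\rceil-1$.

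We repeatedly use semicontinuity. Suppose linear functionals vanishing on $F(V_\tau)$ converge as $\tau\to0$, and their limits have common kernel $F'$. Then $\dim F(V)\le\dim F'$ for general $V$, and also for $V=V_\tau$ with $\tau$ small. If $V_\tau$ has $l$ points and $\dim F'=\dim F-ln$, then $F(V_\tau)\to F'$ in the Grassmannian.

**Alexander–Hirschowitz theorem** ([7]; [8, Theorem 1.1 and Section 3]). For $n\ge2$ and $i\ge4$, $l$ general points give $\dim S^i(V)=(\dim S^i-ln)_+$, except when $i=4$ and $(n,l)$ is $(3,5)$, $(4,9)$ or $(5,14)$. In these cases $S^4(V)$ is spanned by $Q^2$, where $Q$ is the unique quadric through the points, and $Q$ is nondegenerate.

**Lemma S1 (Partial points).** Let $\kappa_l$ be the dimension of $F(V)$ for $l$ general points. For general $(v,A)$ with $\dim A$ prescribed, the corresponding dimension for $F[v,A]$ is $\max\{\kappa_l-\dim A,\kappa_{l+1}\}$. In particular, if $F$ has maximal rank, then $F[v,A]$ has dimension $(\dim F-\dim A)_+$ and maximal rank.

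*Proof.* The map $h\mapsto\partial_h|_v\in F(V)^*$ has rank $\kappa_l-\kappa_{l+1}$. Its restriction to a general $A$ has rank $\min\{\dim A,\kappa_l-\kappa_{l+1}\}$. ∎

**Lemma S2 (Pairs of polynomials).** Let $W$ be a $D$-dimensional space of polynomial maps $\mathbb C^n\to\mathbb C^2$. Suppose $2\dim(W\cap\mathcal L)\le D+1$ for every one-dimensional $\mathbb C(w)$-subspace $\mathcal L\subset\mathbb C(w)^2$. Then the maps in $W$ that vanish at $h$ general points form a space of dimension $(D-2h)_+$.

*Proof.* Write $W_Z$ for the maps vanishing on $Z$. A general point always lowers the dimension of a nonzero space. If the conclusion first fails at $l+1$ points, then $\dim W_Z=D-2l\ge2$ on a nonempty open set $\mathcal O$ of $l$-tuples. Moreover, for $Z\in\mathcal O$, evaluation of $W_Z$ at any point has rank at most one. Thus $W_Z$ spans a line $\mathcal L(Z)$ over $\mathbb C(w)$.

If $Z,Z'\in\mathcal O$ differ in one point, then $W_Z\cap W_{Z'}\ne0$, so $\mathcal L(Z)=\mathcal L(Z')$. Replacing points one at a time by general points shows that $\mathcal L(Z)$ is a fixed line $\mathcal L$. For general $Z$,
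$$
D-2l=\dim(W\cap\mathcal L)_Z\le\dim(W\cap\mathcal L)-l.
$$
Hence $2\dim(W\cap\mathcal L)\ge 2D-2l\ge D+2$, a contradiction. ∎

### S1.3 A space of cubics

Eliminating the linear and quadratic terms will leave the space
$$
U_n=\operatorname{span}\{w_i^3;\ w_i^2w_j\ (i<j);\ w_iw_jw_l\ (i<j<l)\},\qquad \dim U_n=\frac{n(n^2+5)}6.
$$
Let $U_n^i$ be the span with $w_i^3$ omitted. Call the last two of $n+2$ variables $y,z$. Then $U_{n+2}$ consists of the sums $f_0(w)+\tilde f$, where $f_0\in U_n$ and
$$
\tilde f=yQ_1(w)+zQ_2(w)+yzL(w)+c(y,z). \tag{S1}
$$
Here $Q_1,Q_2\in S^2$, $L\in S^1$, and $c\in\operatorname{span}\{y^3,y^2z,z^3\}$.

**Lemma S3 (Residual system).** Restrict $c$ to a space $\mathcal C$ spanned by two or three of its three monomials. Let $t\ge0$ and $t+2\le u\le n$, with $u\ge3$ or $u=n$. Impose on (S1) the following conditions:

- (a) $\nabla\tilde f=0$ at $u-t$ general points of $\mathbb C^{n+2}$;
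- (b) $\nabla(yQ_1+zQ_2)=0$ at $t$ general points of $\mathbb C^{n+2}$;
- (c) $Q_1=Q_2=0$ at $h$ general points of $\mathbb C^n$.

The solution space has dimension $(\dim\mathcal C+t+(n-u)(n+2)-2h)_+$.

*Proof.* After a linear change of $w$, the points in (a) and (b) are $(e_i,\pi_i)$ for $i\le u$, with $\pi_i=(y_i,z_i)$ general. Put $\varepsilon_i=1$ for type (a) and $\varepsilon_i=0$ for type (b), and arrange that $\varepsilon_1=\varepsilon_2=1$. Write $(Q_1,Q_2)=\sum_{i\le j}\mathbf q_{ij}w_iw_j$ with $\mathbf q_{ji}=\mathbf q_{ij}\in\mathbb C^2$, and $L=\sum_jL_jw_j$. The conditions at point $i$ are equivalent to
$$
\begin{aligned}
\pi_i\cdot\mathbf q_{ij}&=-\varepsilon_iy_iz_iL_j\qquad(j\ne i),\\
\mathbf q_{ii}&=-\varepsilon_i\{L_i(z_i,y_i)+\nabla c(\pi_i)\},\\
y_iz_iL_i&=-2c(\pi_i)\qquad\text{if }\varepsilon_i=1.
\end{aligned}
$$
The last line comes from substituting the second into the $w_i$-derivative and using Euler's identity.

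Let $W$ be the solution space of (a) and (b), and put $g=n-u$. Since the $\pi_i$ are pairwise independent, the free parameters are:

- the cubic $c$, and the $t+g$ coefficients $L_j$ whose index is not of type (a);
- one parameter in each $\mathbf q_{ij}$ with $i\le u<j$;
- both entries of each $\mathbf q_{ij}$ with $u<i\le j$.

Thus $\dim W=\dim\mathcal C+t+g(n+2)$.

Order monomials lexicographically with $w_1>\dots>w_n$. For each monomial, consider its coefficient vectors among pairs $(Q_1,Q_2)$ from $W$ that contain no larger monomial. These *leading spaces* include the following.

1. At $w_1^2$ we get $\mathbb C^2$. For $c=y^3,y^2z,z^3$, the vector $\operatorname{diag}(y_1,z_1)\mathbf q_{11}$ is a nonzero multiple of $(1,-2)$, $(0,-1)$, $(-2,1)$ respectively. These are pairwise independent.
2. At $w_1w_2$ we get $\pi_2^\perp$ if $\dim\mathcal C=3$. Choose $c\ne0$ with $\nabla c(\pi_1)=0$. Then $L_1=0$, $\mathbf q_{11}=0$ and $L_2\ne0$.
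3. At $w_1w_i$ with $i$ of type (b), we get $\pi_i^\perp$. Take $c=0$ and $L=w_i$.
4. At $w_1w_j$ with $j>u$, we get $\mathbb C^2$. Take $c=0$ and $L$ proportional to $w_j$.
5. At $w_iw_j$ with $2\le i\le u<j$, we get $\pi_i^\perp$.
6. At $w_iw_j$ with $u<i\le j$, we get $\mathbb C^2$.

The listed dimensions sum to $\dim W$. Hence these are exactly the nonzero leading spaces, and $W$ embeds in the space of pairs $(Q_1,Q_2)$. Each of the $u-1$ distinct lines $\pi_i^\perp$, $2\le i\le u$, occurs $g$ or $g+1$ times.

Pairs that are proportional over $\mathbb C(w)$ have proportional leading coefficient vectors. Therefore $\dim(W\cap\mathcal L)$ is at most the number of leading spaces containing one fixed direction. It follows that
$$
2\dim(W\cap\mathcal L)-\dim W\le(g+1)-(u-2)g\le1.
$$
Lemma S2 now handles (c). ∎

**Proposition S4 (Cubic maximal rank).** For every $n\ge2$, the spaces $U_n$ and $U_n^i$ have maximal rank.

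*Proof.* In $U_2$, the point $(1,1)$ leaves the span of $2w_1^3-3w_1^2w_2+w_2^3$. In $U_3$, the points $(1,0,1)$ and $(0,1,1)$ leave the span of
$$
2w_1^3+2w_2^3+w_3^3-3w_1^2w_3-3w_2^2w_3.
$$
Both polynomials contain every cube, and one more general point removes them. This proves the cases $n=2,3$.

We pass from $n$ to $n+2$. Parametrize the cubics as $f=\tau^3f_0+\tilde f$, choose three kinds of points, and let $\tau\to0$.

- At $u-t$ fixed general points, the gradient conditions tend to (a).
- At $t$ points $(w,\tau^2y,\tau^2z)$ with $(w,y,z)$ general, the functionals $\tau^{-2}\nabla_wf$, $\partial_yf$ and $\partial_zf$ tend to (b). We also have the identity
$$
(w\cdot\nabla_w-2y\partial_y-2z\partial_z)f=3\tau^3f_0-3yzL-6c.
$$
Evaluating it at these points and dividing by $\tau^3$ gives the further limiting condition $f_0(w)=0$.
- At $h$ points $(w,0,0)$ with $w$ general, the conditions are (c) and $\nabla f_0(w)=0$.

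The limiting system splits into one system for $f_0$ and one for $\tilde f$. Each general value condition lowers the dimension of a nonzero space by one. By induction and Lemma S3, the limiting kernel has dimension $\lambda_++\rho_+$, where
$$
\lambda=\dim U_n-nh-t,\qquad \rho=3+t+(n-u)(n+2)-2h.
$$
Omitting $w_i^3$ with $i\le n$ replaces $\lambda$ by $\lambda-1$. Omitting $y^3$ or $z^3$ replaces $\rho$ by $\rho-1$. We make the following choices.

| $n\bmod6$ | $u$ | $t$ | $h$ | $\lambda$ | $\rho$ |
|---|---|---|---|---|---|
| 0 | $(2n+3)/3$ | $n/3$ | $n^2/6$ | $n/2$ | 1 |
| 1 | $(2n+4)/3$ | $(2n-2)/3$ | $(n^2-1)/6$ | $(n+2)/3$ | 0 |
| 2 | $(2n+2)/3$ | 0 | $(n^2+2)/6$ | $n/2$ | 1 |
| 3 | $(2n+3)/3$ | $n/3$ | $(n^2-3)/6$ | $n$ | 2 |
| 4 | $(2n+4)/3$ | $(2n-2)/3$ | $(n^2-4)/6$ | $(5n+4)/6$ | 1 |
| 5 | $(2n+2)/3$ | 0 | $(n^2-1)/6$ | $n$ | 2 |
| 1 | $(2n+1)/3$ | 0 | $(n^2+5)/6$ | 0 | $(n+2)/3$ |

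For $n\ge2$, every row meets the hypotheses of Lemma S3, and $u+h$ is the number $m_-$ for $U_{n+2}$. Also $\lambda+\rho=\dim U_{n+2}-(n+2)m_-$.

Since $\lambda,\rho\ge0$, the $m_-$ points impose independent conditions on $U_{n+2}$. Each residue has a row with $\lambda\ge1$ and a row with $\rho\ge1$, so $m_-$ general points are also independent on every $U_{n+2}^i$. Finally, $\lambda\le n$ and $\rho\le2$ in the first six rows. Increasing $h$ by one therefore leaves the zero space. ∎

### S1.4 From cubics to all degrees

Call $F$ *good* if it meets three conditions:

- $\dim F>n$;
- $F$ has maximal rank;
- for some $m_-$ points $V$ imposing independent conditions, some $f\in F(V)$ has an invertible Hessian at one of them.

Goodness is open in the Grassmannian and is preserved by linear changes of variables. If $F(v)$ is good and has codimension $n$ in $F$, then $F$ is good.

**Lemma S5 (Degree three).** Let $F_3\subset S^3$ be cut out by at most two general partial conditions $[v,A]$ whose dimensions sum to at most $2n-2$. Then $S^1\oplus S^2\oplus F_3$ is good.

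*Proof.* We have $\dim U_n\ge2n-1$. By Proposition S4 and Lemma S1, the partial conditions are independent on $U_n$ and on every $U_n^i$. The spaces $K=U_n\cap F_3\ne0$ and $K^i=U_n^i\cap F_3$ have maximal rank, and $\dim K^i=\dim K-1$. The full space has dimension $n(n+1)+\dim K$.

Impose critical points at $0$ and at $\epsilon_ie_i$, where $\epsilon_i=\tau^{n+1-i}$. With $H=\operatorname{Hess}f_2$, the conditions read
$$
f_1=0,\qquad H_{ij}=-\epsilon_i\partial_jf_3(e_i). \tag{S2}
$$
For $j<i$, symmetry of $H$ gives $\partial_jf_3(e_i)=\tau^{i-j}\partial_if_3(e_j)$. In the limit $\tau\to0$, we get $f_1=f_2=0$ and $f_3\in U_n$. With further general points $V$, the limiting kernel is $K(V)$. This proves maximal rank.

Now let $V$ have the largest number of general points for which $K(V)\ne0$. Each $K^i(V)$ is a proper subspace of $K(V)$, so some $\bar f\in K(V)$ contains every cube. Choose elements of the actual kernels that converge to $\bar f$. The matrix $(\partial_j\bar f(e_i))$ is triangular with nonzero diagonal. By (S2), these elements have invertible Hessian at $0$ for small $\tau\ne0$. ∎

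**Proposition S6 (All degrees).** The space $\mathcal P_j$ is good for all $j\ge3$.

*Proof.* We remove the top degrees one point at a time. Consider
$$
F=\mathcal P_{i-2}\oplus F_{i-1}\oplus F_i,\qquad F_{i-1}\subset S^{i-1},\quad 0\ne F_i\subset S^i,\quad i\ge4.
$$
Choose a general $v$, and let $A=\{h:\partial_hf(v)=0\text{ for all }f\in F_i\}$. Euler's identity gives $v\notin A$. Put
$$
F'=\mathcal P_{i-2}\oplus F_{i-1}[v,A]\oplus F_i(v).
$$
As $\tau\to0$, we have $\tau^{i-1}\partial_hf(v/\tau)\to\partial_hf_i(v)$ for every $h$. For $h\in A$, we have $\tau^{i-2}\partial_hf(v/\tau)\to\partial_hf_{i-1}(v)$.

Suppose $[v,A]$ imposes independent conditions on $F_{i-1}$, as it does when $F_{i-1}=S^{i-1}$. Then $F'$ has codimension $n$ and is the limit of $F(v/\tau)$. Hence goodness of $F'$ implies goodness of $F$.

Start from $\mathcal P_j$ and iterate. On first reaching degree $i\ge4$, we have $F_{i-1}=S^{i-1}$ and $F_i=S^i[v_0,A_0]$ with $v_0\notin A_0$; initially $A_0=0$. Such pairs of a given dimension form one dense $GL_n$-orbit, so we may treat $(v_0,A_0)$ as general.

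Unless $i=4$ and $n\in\{3,4,5\}$, the Alexander–Hirschowitz theorem and Lemma S1 show that $F_i$ has maximal rank. Whenever it does, every step has $A=0$ except possibly the last. The last step removes $F_i$ and passes one partial condition to degree $i-1$, as required. If degree three is reached this way, Lemma S5 finishes the proof.

It remains to treat $i=4$ and $n=3,4,5$. As points are added, $\dim S^4(V)$ falls by $n$ at each step until it equals $3,3,5$ respectively. It then equals $1$, and then $0$. By Lemma S1 and $\dim A_0<n$, maximal rank of $F_4$ fails in only two cases.

- If $A_0=0$, the dimensions end as just described.
- If $n=4$ and $\dim A_0=3$, they end with $4,1,0$.

In both cases the one-dimensional space is spanned by $Q^2$ with $Q$ nondegenerate. In the second case, $v_0$ is one of the nine points defining $Q$.

The last two steps pass conditions $[v,A]$ and $[v',A']$ to the cubics. Here $\dim A\le n-2$, $v\notin A$, the point $v'$ is general, and $A'=\nabla Q(v')^\perp$. Gradients at two nonproportional points impose independent conditions on $S^3$, so both steps are valid.

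Since $v'$ is general and $Q$ is nondegenerate, $v'\notin A+\mathbb Cv$. Also, $A'$ contains neither $v$ nor $v'$, and it does not contain $A$ unless $A=0$. We can therefore choose a basis with $e_1\parallel v$, $e_2\parallel v'$ and $A=\operatorname{span}\{e_3,\dots,e_{2+\dim A}\}$ in which $A'$ has equation $w_1+w_2+w_3=0$. If $A=0$, the equation is $w_1+w_2=0$.

Up to irrelevant rescaling of $v$ and $v'$, these data form one dense orbit. Their dimensions sum to at most $2n-3$, so Lemma S5 applies again. ∎

### S1.5 Proof of Theorem 3.1

The rank statement follows from Proposition S6. For uniqueness we first prove a claim.

*For a general $f\in\mathcal P_j$, distinct multisets of $m$ critical points of $f$ have distinct sums.*

Because $j\ge3$, gradients at two distinct points impose independent conditions on $\mathcal P_j$. To see this, move the points to $0,e_1$ and use the polynomials $w_i$ and $w_1^2w_i$. Hence the varieties of polynomials with one marked critical point, or with two distinct marked critical points, are irreducible vector bundles of total dimension $\Lambda_j$.

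Over a nonempty Zariski-open subset of $\mathcal P_j$, the critical points form a finite unramified covering, with local branches $c_1(f),\dots,c_M(f)$. Irreducibility of the second variety makes the monodromy doubly transitive. The sum-zero hyperplane of $\mathbb C^M$ is then an irreducible representation of the monodromy group. The subspace
$$
\Big\{e\in\mathbb C^M:\sum_i e_i=0,\ \sum_ie_ic_i(f)\equiv0\Big\}
$$
is invariant by analytic continuation. It omits $(1,-1,0,\dots,0)$, so it is zero.

Two distinct multisets of size $m$ give one of finitely many nonzero sum-zero vectors $e$. The polynomials violating the claim thus lie locally in finitely many proper analytic subsets. They form a constructible set, which therefore is not Zariski dense. This proves the claim.

Now assume $mn<\Lambda_j$. Let $I$ be the set of pairs $(f,V)$ with $dM_j(V)$ injective and $f\in\mathcal P_j(V)$. It is an irreducible vector bundle. By goodness and permutation symmetry, a general pair in $I$ has invertible Hessians at all $m$ points. The implicit function theorem then shows that $I\to\mathcal P_j$ is dominant. So, for general $V$, some $f\in\mathcal P_j(V)$ satisfies the claim.

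Let $X$ be the closure of the image of $M_j$. For general $V$, the point $M_j(V)$ is smooth on $X$, with tangent space $\operatorname{im}dM_j(V)$. If $M_j(V')=M_j(V)$, then $\operatorname{im}dM_j(V')$ lies in this tangent space. Taking annihilators gives $f\in\mathcal P_j(V')$. Thus $V$ and $V'$ are multisets of critical points of $f$ with the same sum, and they coincide. ∎

### S1.6 Generic shapes and regular shells

We return to the notation of the main text. The next lemma combines the moment equations with the deployment equations.

**Lemma S7 (Generic shapes).** The following hold on an open set of real shapes of full measure.

- (G1) The differentials of $M_k$ and $\Phi_\ell$ are injective.
- (G2) The value $M_{k_+}(V)$ determines $V$ up to order.
- (G3) Any $q$ of the vectors $(1,v_i)$ are independent. Also, $B(\omega)\notin\operatorname{span}\{(1,v_i):i\in S\}$ whenever $|S|\le r$ and $S\ne\{1,\dots,r\}$.
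- (G4) Two smooth curves pass through $\omega$, each moving an active point at nonzero speed. The map $\Phi_{\ell-1}$ is constant on the first, and $(M_{k-1},x)$ is constant on the second.

*Proof.* A proper Zariski-closed set has Lebesgue-null real locus. Theorem 3.1 therefore gives (G2) and the statement about $M_k$. For (G3), take $V$ in general position. Each listed $S$ omits an active index $i$, and $(1,v_i)$ lies outside its span because $|S|+1\le q$. Thus the second condition holds for general $x$.

For the rest, suppose $j\ge1$ and $e_j:=mn-\Lambda_j>0$, and let $R_j=\ker dM_j(V)$. We need the ranks in degrees one and two. The rank of $dM_1$ is $n$. At $l\le n+1$ affinely independent points, $\ker dM_2$ has dimension $\binom{l-1}2$. Indeed, at $0,e_1,\dots,e_{l-1}$, the only relations among the gradient conditions come from symmetry of the Hessian. In particular, $dM_2$ is onto for $l\ge n+1$. Together with Theorem 3.1, this gives $\dim R_j=e_j$.

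The vectors $h\in R_j$ that vanish at specified points form the kernel for the remaining points. Hence the projection $h\mapsto h_1$ has rank $\min\{n,e_j\}$ on $R_j$, except when $j=2$, $m=n+1$ and $n\ge3$. In that case $e_2=\binom n2\ge n$, and $h\mapsto(h_1,h_2)$ has rank
$$
\binom n2-\binom{n-2}2=2n-3\ge n.
$$
In all cases, the active parts $(h_1,\dots,h_r)$ of $R_j$ form a space of dimension at least $\min\{n,e_j\}$.

A change of coefficients can cancel the first-order effect of $h$ on $B$ exactly when
$$
\sum_{i\le r}x_ih_i\in E:=\operatorname{span}\{v_i-v_1:2\le i\le r\}. \tag{S3}
$$
This consists of $q-r$ linear equations. Since $\min\{n,e_{\ell-1}\}>q-r$, some vector in $\ker d\Phi_{\ell-1}$ moves an active point. Since $e_{k-1}>0$, so does some vector in $R_{k-1}$. Both maps have locally constant rank at general shapes, and the constant-rank theorem gives (G4).

If $\ell=k$, injectivity of $d\Phi_\ell$ follows from that of $dM_k$ and from (G3). If $\ell<k$, then $0<e_\ell\le q-r<n$. So $h\mapsto h_1$ embeds $R_\ell$ as a subspace $A\subset\mathbb R^n$ of codimension at least $r-1$.

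Permuting $v_2,\dots,v_m$ does not change $A$. The differences $v_i-v_1$ span $\mathbb R^n$, so after such a permutation we have $E\cap A=0$. At $x=(1,0,\dots,0)$, condition (S3) now forces $h=0$, and $d\Phi_\ell$ is injective. Some maximal minor of $d\Phi_\ell$ is therefore a nonzero polynomial in $(V,x)$. This proves (G1). ∎

Call these shapes *generic*. By intersecting finitely many copies of the set, we may assume that it is invariant under permutations of $V$.

*Proof of Proposition 3.3.* (i) Let $\omega_0=(V_0,x_0)$ be generic. The differential conditions hold for small balls. Suppose orbit separation fails for radii tending to zero. Along a subsequence, the offending pairs converge to $(\pi V_0,x_0)$ and $(\pi'V_0,x_0)$, and these limits have the same $B$.

By (G3), the limits have the same active points and coefficients, so they lie in one $G$-orbit. After relabeling, both sequences converge to the same generic shape. This contradicts local injectivity of $\Phi_\ell$ there.

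(ii) Let $\mathcal V$ be an open set of full measure on which $dM_k$ is injective, (G2) holds, and any $q$ vectors $(1,v_i)$ are independent. Since $\ell=k=k_+$, both differential conditions hold, and equal values of $\Phi_\ell$ give the same unordered configuration. The two supports together contain at most $q$ points. Equality of $B$ then gives the same support and coefficients.

For $m=q\ge4$, we have $\ell=k=k_+=3$. The three properties are invariant under invertible affine maps, which act transitively on affinely independent $q$-tuples. ∎

### S1.7 Proof of Theorem 3.4

We use $d_{\rm pr}([d(z)],[d(z')])\asymp\|z-z'\|$ on bounded sets.

**Upper bound.** Any two retained parameters satisfy
$$
\|\psi-\psi'\|\le CN^{-1/2},\qquad \|\mu-\mu'\|\le CT^{-1/2}. \tag{S4}
$$
Choose a smooth cutoff $\chi$ that equals one within distance $\theta_0/4$ of $[u]$ and vanishes beyond distance $\theta_0/2$.

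For small $s$, block means and separated means are a fixed distance apart. They cannot both be retained when $Ts^2$ is large. If both explanations are separated, apply Lemma 2.1 to the entries of $(1-\chi)dd^\top$, and use the second bound in (S4). This gives
$$
d_H\le C(N^{-1/2}\wedge T^{-1/2})\le C(N^{-1/2}\wedge s)\le C\delta.
$$

If both are block explanations, apply Lemma 2.1 to $\chi z^\beta$ in the chart $d(z)$. For $j\le k_+$ we obtain
$$
\|M_j(V)-M_j(V')\|\le\frac C{\sqrt Ns^j},\qquad \|B(\omega)-B(\omega')\|\le\frac C{\sqrt Ts}. \tag{S5}
$$
Always $d_H\le Cs$. For any fixed $C_1$, this suffices when $Ns^{2\ell}\le C_1$, because then $\delta\asymp s$.

Suppose instead that $Ns^{2\ell}$ and $Ts^2$ are both large. Then $\Phi_\ell(\omega)$ and $\Phi_\ell(\omega')$ are close. By compactness and orbit separation, $\omega'$ is close to $\omega$ after relabeling by $G$. The injective differentials give, uniformly over the shell,
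$$
\|V-V'\|\le C\min\{\|M_k(V)-M_k(V')\|,\ \|\Phi_\ell(\omega)-\Phi_\ell(\omega')\|\}. \tag{S6}
$$
Since $d_H\le Cs\|V-V'\|$, equations (S5) and (S6) give $d_H\le C\delta$.

**Lower bound.** If $\widehat C$ is honest at $\xi$ and $\xi'$, a union bound gives
$$
\mathbb P_\xi\{\operatorname{diam}\widehat C\ge d_H(\vartheta(\xi),\vartheta(\xi'))\}\ge1-2\alpha-\operatorname{TV}(\mathbb P_\xi,\mathbb P_{\xi'}). \tag{S7}
$$
When $\sigma$ is common, the total variation is at most
$$
\sqrt N\,\|\sqrt f-\sqrt{f'}\|_2+C\sqrt T\,\|\mu-\mu'\|.
$$

Fix $\eta\in(0,1-2\alpha)$ and a generic interior shape, and hold $p,\nu,\sigma,a$ fixed. Move by a small amount $h$ along either curve in (G4). The points $v_i$ are distinct, so the target moves by at least $csh$.

On the first curve $\mu$ is constant, and Lemma 3.2 bounds the total variation by $Ch\sqrt Ns^\ell$. On the second, the bound is $Ch(\sqrt Ns^k+\sqrt Ts)$. Choose $h$ as large as possible subject to the bound being at most $\eta$ and to staying on a fixed small piece of the curve. The two target separations are at least constant multiples of
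$$
s\wedge\frac1{\sqrt Ns^{\ell-1}}\qquad\text{and}\qquad s\wedge\frac1{\sqrt Ns^{k-1}}\wedge\frac1{\sqrt T}.
$$
The larger of these is at least $\delta/2$. By (S7),
$$
\mathbb P_\xi\{\operatorname{diam}\widehat C\ge c\delta\}\ge1-2\alpha-\eta. \tag{S8}
$$
Taking expectations completes the proof. ∎

### S1.8 Proof of Theorem 3.6

Let $\omega$ be generic.

**Lower bound.** For small $s$ and $h$, the two curves above remain in $\mathfrak P_{\rm all}$, so (S8) holds. It remains to treat $Ns^4<1$, where $\delta=s$.

Put $t=\epsilon N^{-1/4}$ for a small fixed $\epsilon$, and let $\epsilon'>0$ be another small constant. If $s\ge\epsilon't$, then (S8) suffices. Otherwise fix a unit vector $e\in\mathbb R^n$ and set
$$
z_i'=sv_i+th_i,\qquad h_1=x_2e,\quad h_2=-x_1e,\quad h_m=(x_1-x_2)e,
$$
with all other $h_i=0$. Keep $x$ fixed.

Atom $m$ is inactive, so both $\mu$ and the first moment are unchanged. The new parameter lies in $\mathfrak P_{\rm all}$ for small $\epsilon$. Lemma 3.2, at scale $t$ and with $j=2$, bounds the total variation by $C\sqrt Nt^2=C\epsilon^2\le\eta$. The targets differ by at least $ct-Cs\ge ct/2$. Apply (S7).

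**Upper bound.** By Chebyshev's inequality, with probability at least $1-\eta$, every retained $\xi'$ satisfies (S4) relative to the truth. It suffices to bound $d_H(\vartheta(\xi),\vartheta(\xi'))$ on this event.

Fix a small $\epsilon>0$. By Lemma 2.1 and compactness, there is $N_0$ such that for $N\ge N_0$ the lines of $D'$ can be matched within $\epsilon$ to those of $D$. For $N<N_0$ and $s_0$ small, $\delta_*=N^{-1/4}$ is bounded below, and there is nothing to prove.

We may thus write, up to signs and order, $D'=(d(z_1'),\dots,d(z_m'),a')$ with $\|z_i'\|\le2\epsilon$ and $d_{\rm pr}([a'],[u])\ge\theta_0/2$. The component of $\mu'$ orthogonal to $u$ is $O(s)$. If $a'$ were active, its norm would be at least $\beta_-\theta_0/2-2r\beta_+\epsilon$. Hence $a'$ is inactive when $\epsilon$ and $s_0$ are small.

Write $z_i'=sv_i'$ and $\mu'=\sum_{i\in S'}x_i'(1,sv_i')$, where $|x_i'|\le\beta_+$. The derivation of (S5) applies, with $B'=\sum_{i\in S'}x_i'(1,v_i')$. Its degree-two case gives
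$$
\sum_i\|z_i'\|^2\le C(s^2+N^{-1/2}),
$$
so $d_H\le C(s\vee N^{-1/4})$. For any fixed $C_1$, this is $O(\delta_*)$ when $Ns^{2\ell}\le C_1$.

Now suppose $Ns^{2k_+}\ge C_1$ with $C_1$ large. Then $V'$ is bounded, and $M_{k_+}(V')$ is close to $M_{k_+}(V)$. By (G2) and compactness, $V'$ is close to $V$ after relabeling. Since $Ts^2$ is large, $B'$ is close to $B(\omega)$. Condition (G3) forces $S'=\{1,\dots,r\}$ and makes $x'$ close to $x$. By (G1), inequality (S6) applies and gives $d_H\le C\delta=C\delta_*$.

If $k_+=\ell$, the two ranges cover every $N$. Otherwise $k_+=\ell+1$, and they cover every $N$ outside the stated window. ∎
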